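# On the Relative Entropy of Probabilistic Automata of Bounded Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Mohri, Rastogi and Riley showed that the relative entropy of two probabilistic automata can be computed in polynomial time when they are unambiguous, and that the general problem is PSPACE-hard. We extend the polynomial-time result to every fixed degree of ambiguity. Given two $k$-ambiguous probabilistic automata of total bit size $N$, our deterministic algorithm decides whether their relative entropy is finite and computes it to $m$ bits, of absolute or relative precision, in time $(N^k+m)^{O(k)}$. The automata may have cycles, exponentially small weights and exponential expected string length.

We also prove that the resulting exponent $O(k^2)$ of $N$ is optimal under the Exponential Time Hypothesis. This holds even when the automata have the same support and an additive error of one is allowed.

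## 1. Introduction

Probabilistic automata are compact descriptions of distributions over strings, and the relative entropy is a standard way of comparing two such distributions. The cost of computing it depends on the *ambiguity* of the automata, the number of successful paths that may carry the same string. Ambiguity arises from the simplest operations on models. For example, a mixture of two deterministic language models is in general 2-ambiguous.

Carrasco [1997] gave an iterative procedure for deterministic automata. Cortes et al. [2008] gave a polynomial-time algorithm for unambiguous automata and proved that the problem is PSPACE-hard for arbitrary ones. Their algorithm uses the fact that the logarithm of the weight of a path is a sum over its transitions. With two paths per string, the logarithm applies to a sum of path weights, and this decomposition is lost. Allauzen et al. [2008] showed that the same algorithm, run on a $k$-ambiguous automaton, returns its entropy up to an additive error of $\log k$. We know of no earlier polynomial-time algorithm achieving arbitrary accuracy, even for $k=2$.

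This paper gives such an algorithm for every fixed $k$. For automata of total bit size $N$, it reaches accuracy $2^{-m}$ in time $(N^k+m)^{O(k)}$ (Theorem 6). We also show that, under the Exponential Time Hypothesis, the exponent of $N$ must grow quadratically with $k$ (Theorem 9).

The algorithm reduces the problem to Fourier integrals in dimension at most $k-1$. When the strings generated are exponentially long, the integrands have poles exponentially close to the domain of integration. Our main technical result shows that polynomially many affine functions, read off a maximum spanning tree, control the position of these poles. The domain can then be cut into polynomially many simplices, on each of which polynomial interpolation converges geometrically.

Section 2 fixes the notation. Section 3 defines the relative entropy and gives the integral formula. Section 4 presents the algorithm and compares it with earlier work. Section 5 proves the matching lower bound.

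## 2. Preliminaries

### 2.1. *Probabilistic Automata*

We consider weighted automata over a finite alphabet $\Sigma$, without $\epsilon$-transitions. The initial, transition and final weights are positive rationals written in binary. A path is *successful* if it leads from an initial state to a final state. Its weight is the product of its initial, transition and final weights. We write $A(x)$ for the total weight of the successful paths of $A$ labeled with $x$.

The automaton $A$ is *probabilistic* if $\sum_{x\in\Sigma^*}A(x)=1$. It is *$k$-ambiguous* if each string labels at most $k$ successful paths, and *unambiguous* if $k=1$. We assume that automata are *trim*, that is, every state lies on a successful path.

If a trim automaton has finite total weight, its transition matrix has spectral radius less than one. The total weight of the paths from any state to the final states is then found in polynomial time by solving a linear system. Moreover, the total weight of the strings of length $j$ decreases exponentially in $j$.

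Running times count bit operations. The integer $k$ is fixed. Multiplicative constants may depend on $k$, but constants hidden by $O(\cdot)$ in an exponent do not. Logarithms are natural, and $x_+=\max(x,0)$.

### 2.2. *Reward Chains*

For $s\in\mathbb R^k$, let $\operatorname{lse}(s)=\log\sum_{j=1}^k\exp(s_j)$.

**Definition 1.** *A* reward chain *$G$ of dimension $k$ consists of:*

- *a finite strongly connected directed multigraph $(V,E)$ with $|V|\ge2$ and a root $o\in V$;*
- *probabilities $P_e>0$, $e\in E$, summing to one over the edges leaving each vertex;*
- *rewards $\xi_e\in\mathbb R^k$, $e\in E$.*

*An* excursion *is a random walk started at $o$ and stopped at its first return to $o$. We denote its length by $\tau$ and the sum of its rewards by $S$. The* value *of the chain is $\operatorname{val}(G)=\mathrm E[\operatorname{lse}(S)]$.*

A chain with rational data has *size* at most $L$ if its encoding length and all the norms $\|\xi_e\|_\infty$ are at most $L$.

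Let $(\pi_p)_{p\in V}$ be the stationary distribution. The *flow* of an edge $e:p\to q$ is $f_e=\pi_pP_e$. Flows are positive and sum to one, and at each vertex the incoming flow equals the outgoing flow. An excursion uses $e$ on average $f_e/\pi_o$ times. For a rational chain, the flows, $\mathrm E[S]$, $\mathrm E[\tau]$ and $\mathrm E[\tau^2]$ are rational and are obtained from linear systems in time $L^{O(1)}$.

## 3. Relative Entropy

### 3.1. *Definition*

The *cross-entropy* of two probabilistic automata is
$$H(A,B)=-\sum_{x:\,A(x)>0}A(x)\log B(x),$$
where $-\log0=\infty$. The *entropy* of $A$ is $H(A)=H(A,A)$, and the *relative entropy* is
$$D(A\|B)=H(A,B)-H(A).$$

The logarithm of the weight of a successful path is bounded in absolute value by an affine function of its length. Hence $H(A,B)$ is finite exactly when $A(x)>0$ implies $B(x)>0$. In particular, $H(A)$ is finite.

### 3.2. *An Integral Formula*

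Let $k\ge2$ and $d=k-1$. For $t\in\mathbb C^d$ and $s\in\mathbb R^k$, we write
$$t_k=-(t_1+\dots+t_d),\qquad \langle t,s\rangle=\sum_{j=1}^kt_js_j.$$
For $0<c\le 1/(2k)$, define
$$K(t)=\frac1{\Gamma(kc)}\prod_{j=1}^k\Gamma(c-2\pi\mathrm i\,t_j).$$
Note that $\Gamma(kc)\ge1$. Stirling's formula and the identity $\Gamma(w)=\Gamma(1+w)/w$ give
$$|\Gamma(w)|=O\big(\exp(-|\operatorname{Im}w|)/|w|\big)\qquad(|\operatorname{Re}w|\le\tfrac12,\ w\neq0).\tag{1}$$
Thus, for real $t$,
$$|K(t)|=O\big(c^{-k}\exp(-|t_1|-\dots-|t_d|)\big).\tag{2}$$

The next lemma is a form of the classical Mellin–Barnes representation of a power of a sum.

**Lemma 2.** *Let $S$ be a random vector in $\mathbb R^k$ with finite second moment, and let $\bar S$ be the average of its coordinates. Set $\varphi(t)=\mathrm E[\exp(2\pi\mathrm i\langle t,S\rangle)]$ and $\mathcal I=\int_{\mathbb R^d}K(t)\varphi(t)\,dt$. Then*
$$\Big|\mathrm E[\operatorname{lse}(S)]-\mathrm E[\bar S]-\frac{1-\mathcal I}{kc}\Big|\le\frac{kc}2\,\mathrm E\big[(\log k+2\|S\|_\infty)^2\big].$$

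**Proof.** For $s\in\mathbb R^k$, put $h=\operatorname{lse}(s)-\bar s$ and $p_j=\exp(s_j-\operatorname{lse}(s))$. The function
$$g=\exp(-kch)=\prod_{j=1}^kp_j^{\,c}$$
depends only on $u=(s_j-s_k)_{j\le d}$. We have $du=dp_1\cdots dp_d/(p_1\cdots p_k)$ and $\sum_{j\le d}t_ju_j=\langle t,s\rangle=\sum_{j\le k}t_j\log p_j$. Dirichlet's integral over the probability simplex therefore gives
$$\int_{\mathbb R^d}g(u)\exp\Big(-2\pi\mathrm i\sum_{j\le d}t_ju_j\Big)du=\int\prod_{j=1}^kp_j^{\,c-2\pi\mathrm it_j-1}\,dp_1\cdots dp_d=K(t).$$
Both $g$ and $K$ are continuous and integrable. By Fourier inversion and Fubini's theorem, $\mathrm E[g]=\mathcal I$. The result follows from
$$0\le h-\frac{1-g}{kc}\le\frac{kc\,h^2}{2}\qquad\text{and}\qquad 0\le h\le\log k+2\|s\|_\infty.\qquad\square$$

## 4. Relative Entropy of $k$-Ambiguous Probabilistic Automata

This section first expresses the cross-entropy through the values of a constant number of reward chains. It then locates the poles of their characteristic functions and uses this to evaluate the integral of Lemma 2.

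### 4.1. *Reward Chain Formulation*

Let $A$ be an arbitrary probabilistic automaton and $B$ a $k$-ambiguous one. For $1\le j\le k$, we build an automaton $W_j$ that follows one path of $A$ and $j$ distinct paths of $B$. Counting tuples of distinct paths is a standard technique for bounded ambiguity [Stearns and Hunt, 1985].

A state of $W_j$ is a tuple $(p,q_1,\dots,q_j,\sim)$. Here $p$ is a state of $A$, the $q_a$ are states of $B$, and $\sim$ is an equivalence relation on $\{1,\dots,j\}$ recording which paths have coincided so far.

- The state is initial if $p,q_1,\dots,q_j$ are initial and $a\sim b$ holds exactly when $q_a=q_b$.
- Any transitions $e,e_1,\dots,e_j$ leaving $p,q_1,\dots,q_j$ with a common label give a transition to the tuple of their destinations. The new relation relates $a$ and $b$ when $a\sim b$ and $e_a=e_b$.
- The state is final if $p,q_1,\dots,q_j$ are final and $\sim$ is equality.

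All weights of $W_j$ are taken from $A$. The automaton has $O(N^{k+1})$ states and transitions, where $N$ is the total bit size of $A$ and $B$. If $s(x)$ is the number of successful paths of $B$ labeled with $x$, then $W_j$ has total weight
$$Z_j=j!\sum_xA(x)\binom{s(x)}j\le k!.$$

When $Z_j>0$, we trim $W_j$ and normalize it by weight pushing [Mohri, 1997]. Let $\lambda$ and $\rho$ be its initial and final weights. Let $b(u)$ be the total weight of the paths from $u$ to the final states, final weights included. Add a root $o$, and assign

- probability $\lambda(u)b(u)/Z_j$ to a new edge $o\to u$, for each initial state $u$;
- probability $w\,b(u')/b(u)$ to each transition $u\to u'$ of weight $w$;
- probability $\rho(u)/b(u)$ to a new edge $u\to o$, for each final state $u$.

An excursion is then a successful path of $W_j$, drawn with probability proportional to its weight. Each edge corresponds to $j$ initial, transition or final weights of $B$. For $i\le j$, let $G_{ij}$ be the reward chain whose rewards are the logarithms of the first $i$ of these weights.

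**Proposition 3.** *The cross-entropy $H(A,B)$ is finite if and only if $\sum_{j=1}^k(-1)^{j-1}Z_j/j!=1$. In that case,*
$$H(A,B)=-\sum_{1\le i\le j\le k}\frac{(-1)^{j-i}}{i!\,(j-i)!}\,Z_j\operatorname{val}(G_{ij}),$$
*where the terms with $Z_j=0$ are omitted.*

**Proof.** The sum $\sum_{j=1}^k(-1)^{j-1}\binom{s(x)}j$ is one if $s(x)\ge1$ and zero otherwise. So $\sum_j(-1)^{j-1}Z_j/j!$ is the probability under $A$ of the support of $B$. This proves the first statement.

Suppose that $B(x)>0$, and let $\Pi$ be the set of successful paths of $B$ labeled with $x$. For $X\subseteq\Pi$, let $w(X)$ be the total weight of $X$. The sum $\sum_{Y:X\subseteq Y\subseteq\Pi}(-1)^{|Y|-|X|}$ vanishes unless $X=\Pi$. Hence
$$\log B(x)=\sum_{\emptyset\ne X\subseteq Y\subseteq\Pi}(-1)^{|Y|-|X|}\log w(X).$$
If $|X|=i$ and $|Y|=j$, there are $i!(j-i)!$ orderings of $Y$ that list $X$ first. Multiplying by $A(x)$ and summing over $x$ gives the formula. All the sums converge absolutely, since strings have finite expected length under $A$. $\square$

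### 4.2. *A Region without Poles*

Fix a reward chain, and let $n=|E|\ge|V|$ and $\delta=\min_ef_e$. Ignoring the directions of the edges, choose a spanning tree $\mathcal T$ of maximum total flow. It has the *cycle property*: for each edge $e$, every edge on the tree path between the endpoints of $e$ has flow at least $f_e$.

List the tree edges in order of decreasing flow, $g_1\ge\dots\ge g_{|V|-1}$. For $0\le j\le|V|-1$, let $F_j$ be the spanning forest formed by the first $j$ of them. A *cluster* is the vertex set of a component of some $F_j$. There are fewer than $2|V|$ clusters. For a cluster $C$ and $x\in\mathbb C^E$, define
$$\mu_C(x)=\sum_{e:p\to q,\ p\in C}f_ex_e.$$

For $\omega\in\mathbb C^E$, let $M(\omega)$ be the $V\times V$ matrix with entries
$$M_{pq}(\omega)=\sum_{e:p\to q}P_e\exp(\omega_e).$$
Let $M'(\omega)$ be obtained from it by deleting the row and the column of $o$.

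**Lemma 4.** *There is an absolute rational constant $c_0\in(0,\frac1{10}]$ such that the following holds with $\eta=c_0n^{-6}$. Let $\omega=y+\mathrm i\theta$, where $y\in\mathbb R^E$, $\theta\in[-4,4]^E$, and $\theta_e=0$ for $e\in\mathcal T$. Suppose that, for all edges $e$ and all clusters $C$,*
$$|y_e|\le\eta(|\theta_e|+\delta),\qquad|\mu_C(y)|\le\eta(|\mu_C(\theta)|+\delta).\tag{3}$$
*Then $I-M'(\omega)$ is invertible.*

**Proof.** All constants in this proof are absolute. In expressions involving an edge $e$, the letters $p$ and $q$ denote its origin and destination.

Suppose that the matrix is singular. Then there is a nonzero $v\in\mathbb C^V$ with $v_o=0$ and
$$\sum_{e\text{ leaving }p}f_e\big(v_p-\exp(\omega_e)v_q\big)=0\qquad(p\ne o).\tag{4}$$
We scale $v$ so that
$$\sum_ef_e\,|v_p-\exp(\mathrm i\theta_e)v_q|^2=1.\tag{5}$$
This is possible because, if the sum were zero, $|v|$ would be constant and hence zero. We shall derive two incompatible estimates of
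$$Q=\sum_ef_ey_e|v_p|^2.$$

*Step 1: bounds on single edges.* Since $\theta$ vanishes on $\mathcal T$, equation (5) and the Cauchy–Schwarz inequality give
$$|v_a-v_b|\le\sqrt{n/g}\tag{6}$$
whenever all flows on the tree path from $a$ to $b$ are at least $g$. Taking $b=o$ shows that $|v_a|\le\sqrt{n/\delta}$ for every $a$.

Put $s_e=|\theta_e|+\delta\le5$. Every edge satisfies
$$\sqrt{f_e}\,|v_p-v_q|\le\sqrt n,\qquad\sqrt{f_e}\,s_e|v_p|=O(\sqrt n).\tag{7}$$
The first bound follows from (6) and the cycle property. For the second, use $\delta|v_p|\le\sqrt n$, the estimate $|\theta_e|=O(|1-\exp(\mathrm i\theta_e)|)$ on $[-4,4]$, and
$$|1-\exp(\mathrm i\theta_e)|\,|v_p|\le|v_p-\exp(\mathrm i\theta_e)v_q|+|v_q-v_p|.$$

*Step 2: $Q$ is close to $1/2$.* Multiply (4) by $\bar v_p$, sum over $p$, and take real parts. Conservation of flow gives $\sum_ef_e|v_p|^2=\sum_ef_e|v_q|^2$. Together with (5), this yields
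$$\frac12=\sum_ef_e\big(\exp(y_e)-1\big)\operatorname{Re}\big(\bar v_p\exp(\mathrm i\theta_e)v_q\big).$$
By (3), (5) and (7), replacing $\exp(\mathrm i\theta_e)v_q$ with $v_p$ changes each term by $O(\eta\sqrt n)$. Replacing next $\exp(y_e)-1$ with $y_e$ changes each term by $O(\eta^2n)$. Thus
$$Q=\tfrac12+O(\eta n^2).\tag{8}$$

*Step 3: a bound for each cluster.* Let $C$ be a component of $F_j$, where $j<|V|-1$. Put $g=g_{j+1}$, and suppose that $r=\min_{a\in C}|v_a|$ is positive, so that $o\notin C$. We claim that
$$|\mu_C(y)|=O(\eta n^4)\Big(\frac1{r^2}+\frac{\sqrt g}r\Big).\tag{9}$$

Dividing (4) by $v_p$ and summing over $p\in C$ gives
$$-\mu_C(\omega)=\sum_{e:\,p\in C}f_e\Big[\big(\exp(\omega_e)-1-\omega_e\big)+\big(\exp(\omega_e)-1\big)\frac{v_q-v_p}{v_p}+\frac{v_q-v_p}{v_p}\Big].$$
Since $|\omega_e|\le2s_e\le10$, the bounds (7) show that the first two terms contribute $O(n/r^2)$ for each edge.

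The third terms add up to $\sum_{e\in E}f_ew_p(v_q-v_p)$, where $w_a=1/v_a$ for $a\in C$ and $w_a=0$ otherwise. By the cycle property, an edge with exactly one endpoint in $C$ has flow at most $g$. Using (7) for the edges inside $C$, we see that every edge satisfies
$$\sqrt{f_e}\,|w_p-w_q|\le W,\qquad\text{where }W=\frac{\sqrt n}{r^2}+\frac{\sqrt g}r.$$

Decompose the circulation $f$ into at most $n$ weighted simple directed cycles. Consider one of them, with weight $\lambda>0$, and a vertex $a$ on it. Its edges have flow at least $\lambda$. So along this cycle,
$$|v_q-v_p|\le\sqrt{n/\lambda}\qquad\text{and}\qquad|w_p-w_a|\le nW/\sqrt\lambda.$$
The differences $v_q-v_p$ sum to zero around the cycle. Its contribution therefore has modulus
$$\lambda\,\Big|\sum_{e\text{ on the cycle}}(w_p-w_a)(v_q-v_p)\Big|\le n^{5/2}W.$$
Summing over the cycles, we obtain
$$|\mu_C(\theta)|\le|\mu_C(\omega)|=O(n^4)\Big(\frac1{r^2}+\frac{\sqrt g}r\Big).$$
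Claim (9) now follows from (3) and $\delta\le n/r^2$.

*Step 4: $Q$ is close to zero.* For a component $C$ of $F_j$, let $r$ be the minimum of $|v|$ on $C$, as above. Let $r'\le r$ be the minimum of $|v|$ on the component of $F_{j+1}$ containing $C$. The components of $F_0$ are single vertices, and the minimum of $|v|$ on $V$ is zero. Telescoping therefore gives
$$Q=\sum_{j=0}^{|V|-2}\ \sum_{C\text{ component of }F_j}\mu_C(y)\,(r^2-r'^2).$$
For each $j$ at most one term is nonzero, since only two components merge and one of them contains the new minimum. In such a term $r>0$, and (6) gives $r-r'\le\sqrt{n/g}$ with $g=g_{j+1}$. Hence
$$r^2-r'^2\le\min\big(r^2,\ 2r\sqrt{n/g}\big).$$
By (9), the term is $O(\eta n^{9/2})$. Thus $Q=O(\eta n^{11/2})$, which contradicts (8) when $c_0$ is small enough. $\square$

### 4.3. *Algorithm*

**Theorem 5.** *The value of a rational reward chain of dimension $k$ and size at most $L$ can be computed within $2^{-m}$ in deterministic time $(L+m)^{O(k)}$.*

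**Proof.** For $k=1$, the value is $\mathrm E[S]$. Assume that $k\ge2$. We write $\mathrm{poly}$ for a computable bound of the form $(L+m)^{O(1)}$.

*Step 1: reduction to a bounded domain.* We have $\|S\|_\infty\le L\tau$ and $\mathrm E[\tau^2]\le2^{\mathrm{poly}}$. We can thus choose a power of two $c\ge2^{-\mathrm{poly}}$ for which the error in Lemma 2 is at most $2^{-m-1}$. It remains to compute $\mathcal I$ within $\varepsilon=kc\,2^{-m-1}$. By (2) and $|\varphi|\le1$, there is a positive integer $R\le\mathrm{poly}$ such that restricting the integral to $[-R,R]^d$ changes it by at most $\varepsilon/2$.

Compute the tree $\mathcal T$. Starting from $a_o=0$, choose vectors $a_p\in\mathbb Q^k$ such that $\xi_e+a_p-a_q=0$ for each tree edge $e:p\to q$. Replace every reward $\xi_e$ with $\xi_e+a_p-a_q$. This leaves $S$ unchanged, since an excursion is a closed walk. The rewards now vanish on $\mathcal T$ and have norm at most $(2n+1)L$.

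For $z\in\mathbb C^d$, evaluate $M$ and $M'$ at $\omega_e=2\pi\mathrm i\langle z,\xi_e\rangle$, and put $\Delta(z)=\det(I-M')$. For real $z$, summing over excursions gives
$$\varphi(z)=M_{oo}+\sum_{p,q\ne o}M_{op}\big[(I-M')^{-1}\big]_{pq}M_{qo}.\tag{10}$$
This formula extends $\varphi$ holomorphically to the set where $\Delta\ne0$. For real $t$, the expansion $\log|\Delta|=-\operatorname{Re}\sum_{j\ge1}\operatorname{tr}(M'^j)/j$ shows that
$$|\Delta(t)|\ge\Delta(0)\ge2^{-\mathrm{poly}}.\tag{11}$$
The last inequality holds because $\Delta(0)$ is a positive rational of polynomial bit length.

*Step 2: subdivision.* Cut $[-R,R]^d$ by the hyperplanes $\langle t,\xi_e\rangle\in\frac12+\mathbb Z$. Only polynomially many of them meet the box. On each resulting polytope there are integers $\nu_e$ such that the functions
$$\ell_e(t)=\langle t,\xi_e\rangle-\nu_e$$
take values in $[-\frac12,\frac12]$. For tree edges, $\ell_e=0$. Associate with the polytope the family $\mathcal L$ of affine functions consisting of

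- the functions $\ell_e$, for $e\in E$;
- the functions $\mu_C((\ell_e)_{e\in E})$, for all clusters $C$;
- the functions $t_1,\dots,t_k$.

All of them are bounded by $kR$ in absolute value on the polytope.

Let $\delta'=\min(\delta,c)/8$ and $\kappa=\eta/(100kR)$. For each nonconstant $\ell\in\mathcal L$, cut the polytope further by the hyperplanes
$$\ell(t)=\pm\delta'\big((1+\kappa/64)^i-1\big),\qquad i=0,1,2,\dots,$$
stopping when these levels exceed $kR$ in absolute value. This takes $O(\kappa^{-1}\log(kR/\delta'))\le\mathrm{poly}$ hyperplanes for each function, all of polynomial bit length. Finally, triangulate the pieces.

In fixed dimension $d$, a polytope cut by hyperplanes, $h$ in number including its facets, can be triangulated into $O(h^d)$ simplices with $h^{O(d)}$ arithmetic operations, using only vertices of the arrangement [Edelsbrunner, 1987]. These vertices have polynomial bit length. We thus obtain $(L+m)^{O(k)}$ simplices in time $(L+m)^{O(k)}$. By the choice of the levels, any two points $t,t'$ of one simplex satisfy
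$$|\ell(t')-\ell(t)|\le\frac\kappa{64}\big(|\ell(t)|+\delta'\big)\qquad(\ell\in\mathcal L).\tag{12}$$

*Step 3: analyticity.* Fix two such points and let $z=t+\zeta(t'-t)$, where $\zeta\in\mathbb C$ and $|\zeta|\le64$. By (12), $|\ell(z)-\ell(t)|\le\kappa(|\ell(t)|+\delta')$. Since $\kappa\le\frac12$, it follows that
$$|\operatorname{Im}\ell(z)|\le2\kappa\big(|\operatorname{Re}\ell(z)|+\delta'\big)\qquad(\ell\in\mathcal L).$$
By periodicity, we may evaluate $M$ at $\omega_e=2\pi\mathrm i\,\ell_e(z)$. Then $y_e=-2\pi\operatorname{Im}\ell_e(z)$ and $\theta_e=2\pi\operatorname{Re}\ell_e(z)$. We have $|\theta_e|\le2\pi(\frac12+\kappa)\le4$, $2\kappa\le\eta$ and $2\pi\delta'\le\delta$. So Lemma 4 applies, and $\Delta(z)\ne0$.

Moreover, $|y_e|\le5\eta\le\frac12$. The absolute row sums of $M$ are thus at most $2$, and all minors of $I-M'$ have modulus at most $3^n$. The function $\zeta\mapsto\log(3^n/|\Delta(z)|)$ is therefore nonnegative and harmonic for $|\zeta|\le64$. By Harnack's inequality, for $|\zeta|\le32$ it is at most three times its value at $0$. With (10) and (11), this gives $|\varphi(z)|\le2^{\mathrm{poly}}$ for $|\zeta|\le32$.

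To bound the kernel, put $w=c-2\pi\mathrm iz_j$ and $w_0=c-2\pi\mathrm it_j$. Since $t_j$ belongs to $\mathcal L$,
$$|w-w_0|\le\kappa(2\pi|t_j|+c)\le\min\big(|w_0|/2,\ 1/4\big).$$
Hence $|w|\ge c/2$ and $|\operatorname{Re}w|\le\frac12$, and (1) gives $|K(z)|=O(c^{-k})$.

Let $\Phi=K\varphi$. We have shown that $\zeta\mapsto\Phi(t+\zeta(t'-t))$ is holomorphic for $|\zeta|\le32$ and bounded there by a number $\Lambda\le2^{\mathrm{poly}}$ that is the same for all simplices. By Cauchy's estimates, the Taylor polynomial of $\Phi$ at $t$ of total degree $J$ approximates $\Phi$ within $\Lambda\,32^{-J}$ on the whole simplex.

*Step 4: integration.* On each simplex, interpolate $\Phi$ by a polynomial of degree at most $J$ at the points with barycentric coordinates $\alpha/J$, where $\alpha\in\mathbb N^{d+1}$ and $\sum_i\alpha_i=J$. In barycentric coordinates $\lambda_0,\dots,\lambda_d$, the Lagrange basis polynomials are
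$$\prod_{i=0}^d\binom{J\lambda_i}{\alpha_i}.$$
There are at most $2^{J+d}$ of them. Each is bounded by $2^{2J+d+1}$ on the simplex, since $|\binom xa|\le2^{\lceil x\rceil+a}$ for $x\ge0$. Interpolation reproduces the Taylor polynomial, so its error is at most
$$(1+2^{2d+1}8^J)\,\Lambda\,32^{-J}\le2^{2d+2}\Lambda\,4^{-J}.$$
Choose $J\le\mathrm{poly}$ so that this bound, multiplied by the total volume $(2R)^d$, is at most $\varepsilon/4$.

The integrals of the basis polynomials are rational. Expanding in monomials computes them exactly in time $(L+m)^{O(k)}$. Their absolute values, over all simplices, add up to at most $2^{\mathrm{poly}}$. So polynomially many bits of $\Phi$ at each node suffice to keep the remaining error below $\varepsilon/4$.

These bits are computed in polynomial time. Indeed, $\pi$, the exponential, and $\Gamma(1+w)$ for $\operatorname{Re}w>0$ can be evaluated in time polynomial in the precision and in the magnitude and bit length of the argument [Spouge, 1994, Brent and Zimmermann, 2010]. The inverse in (10) has norm at most $2^{\mathrm{poly}}$ by (11), and $c\ge2^{-\mathrm{poly}}$, so polynomial working precision is enough. $\square$

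We can now prove the main result.

**Theorem 6.** *Fix $k\ge1$. Let $A$ and $B$ be probabilistic automata of total bit size $N$, with $B$ $k$-ambiguous, and let $m\ge0$ be an integer. Each of the following can be done in deterministic time $(N^k+m)^{O(k)}$.*

*(a) For arbitrary $A$, decide whether $H(A,B)$ is finite and, if so, compute it within $2^{-m}$.*

*(b) For $k$-ambiguous $A$, decide whether $D(A\|B)$ is finite and, if so, compute a rational $\widehat D$ such that*
$$|\widehat D-D(A\|B)|\le2^{-m}\min\{1,\ D(A\|B)\}.$$

**Proof.** The numbers $Z_j$ and the probabilities of the chains $G_{ij}$ are computed exactly in time $N^{O(k)}$. Proposition 3 then decides finiteness.

The rewards have norm at most $N$. Rounding them within $2^{-m'}$ changes the value of a chain by at most $2^{-m'}\mathrm E[\tau]$, because $\operatorname{lse}$ is 1-Lipschitz for the maximum norm. Since $\log\mathrm E[\tau]\le N^{O(k)}$, we may take $m'=m+N^{O(k)}$. The rounded chains have size $(N^k+m)^{O(1)}$, and the coefficients in Proposition 3 are at most $k!$ in absolute value. Theorem 5 now gives (a).

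Applying (a) to $(A,B)$ and to $(A,A)$ gives $D(A\|B)$ to any additive precision. To obtain relative precision, we bound its nonzero values from below. If the two distributions differ, they differ on a string $x$ shorter than the total number of states [Berstel and Reutenauer, 1988]. The product of all denominators in the input is at most $2^N$, so $|A(x)-B(x)|\ge2^{-N(N+2)}$. Pinsker's inequality then gives $D(A\|B)\ge2^{-b}$, where $b=2N(N+2)$. It suffices to compute $D(A\|B)$ within $2^{-m-b-2}$ and to return zero if the estimate is below $2^{-b-1}$. $\square$

**Corollary 7.** *The entropy of a $k$-ambiguous probabilistic automaton, and the Jensen–Shannon divergence of two such automata, can be computed within $2^{-m}$ in time $(N^k+m)^{O(k)}$.*

**Proof.** The entropy is $H(A,A)$. The Jensen–Shannon divergence is $H(\frac{A+B}2)-\frac12H(A)-\frac12H(B)$, and the mixture is represented by a $2k$-ambiguous automaton. $\square$

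### 4.4. *Comparison with Previous Work*

For $k=1$, Proposition 3 expresses the cross-entropy as a rational linear combination of logarithms of weights. This is the quantity that Cortes et al. [2008] compute with their entropy semiring. In terms of bit operations, their exact algorithm produces $m$ bits in time polynomial in $N$ and $m$. Theorem 6 gives the same guarantee for every fixed $k$, although it gives no closed form for $k\ge2$.

The closest result for ambiguous automata is Theorem 7 of Allauzen et al. [2008]. It states that the entropy of the distribution over the paths of a $k$-ambiguous automaton $A$ lies between $H(A)$ and $H(A)+\log k$. Corollary 7 replaces the error $\log k$ with $2^{-m}$. Direct sampling does not achieve this. Its cost grows polynomially with $2^m$ and with the length of the strings, which may be exponential in $N$.

The total variation distance behaves differently. Computing it exactly is #P-hard already for two product distributions [Bhattacharyya et al., 2023], which are represented by acyclic deterministic automata. Since that distance is a rational with a known denominator of polynomial bit length, an analogue of Theorem 6 is unlikely even for $k=1$. Fu [2026] approximates the distance for mixtures of a fixed number of finite-horizon Markov chains, in time polynomial in the horizon and in the inverse of the error. For arbitrary automata, Kiefer [2018] shows that approximating it to a precision given in binary is #P-hard and possible in polynomial space.

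Several of our tools are standard. The cycle decomposition in Lemma 4 is the usual way to prove a sector condition for a nonreversible chain [Komorowski et al., 2012]. Geometric meshes combined with high-degree rules are a classical method for nearly singular integrals [Schwab, 1994]. Deriving algorithms from zero-free regions is the theme of Barvinok [2016]. The new ingredient is the region (3). It is described by only linearly many linear forms, and its relative width $\eta$ does not depend on the transition probabilities.

## 5. Dependence on the Degree of Ambiguity

This section shows that the quadratic exponent in Theorem 6 is necessary under the Exponential Time Hypothesis (ETH).

### 5.1. *Hardness Result*

ETH states that, for some $\alpha_0>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\alpha_0v})$. By the sparsification lemma [Impagliazzo et al., 2001] and the textbook reduction from 3-SAT, it implies the following. For some $\alpha>0$, Subset Sum with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\alpha\nu})$.

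We split the integers into $(k-1)^2$ groups, as in the lower bound of Pătraşcu and Williams [2010] for the $d$-SUM problem. We then count solutions through sums of truncated powers, an idea that goes back to the hardness of volume computation [Dyer and Frieze, 1988]. The next lemma shows how $r$ linear forms can detect a sum of $r^2$ numbers.

**Lemma 8.** *Let $r\ge2$. Let $T_1,\dots,T_r$ be independent exponential variables of mean one, and put $T_{r+1}=T_1$. Let $a\ge1$, let $|a_{ij}|\le a$ for $1\le i,j\le r$, and let $0<\varepsilon\le1/(4r^2a)$. Define*
$$Y_j=T_j-T_{j+1}+\varepsilon\sum_{i=1}^ra_{ij}T_i\qquad(1\le j\le r).$$
*Then, with an implied constant depending only on $r$,*
$$r^{r+2}\varepsilon^{-r}\,\mathrm E\big[(\min_jY_j)_+\big]=\Big(\sum_{i,j}a_{ij}\Big)_+^r+O(\varepsilon a^{r+1}).$$

**Proof.** Put $\sigma=\sum_{i\le r}T_i$ and $U_j=T_j-T_{j+1}$, so that $\sum_{j\le r}U_j=0$. The vector $(\sigma,U_1,\dots,U_{r-1})$ has density $\exp(-\sigma)/r$ on the image of the positive orthant.

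Fix $\sigma>0$, and let $\Omega$ be the set where $U_j\ge-2\varepsilon a\sigma$ for all $j\le r$. On $\Omega$, every partial sum of the $U_j$ has absolute value at most $2r\varepsilon a\sigma$. Hence
$$|T_i-\sigma/r|\le2r\varepsilon a\sigma\le\sigma/(2r).$$
Thus $\Omega$ lies in the image of the orthant. On $\Omega$ we also have $U_j+\beta_j^-\le Y_j\le U_j+\beta_j^+$, where
$$\beta_j^\pm=\varepsilon\sigma\Big(\frac1r\sum_ia_{ij}\pm2r^2\varepsilon a^2\Big).$$
Note that $|\beta_j^\pm|\le2\varepsilon a\sigma$, and that $|Y_j-U_j|\le\varepsilon a\sigma$ on the orthant. So outside $\Omega$, the two quantities $\min_j(U_j+\beta_j^\pm)$ are negative, and so is $\min_jY_j$ on the orthant.

For any numbers $\beta_1,\dots,\beta_r$ with sum $\beta$, the formula for the volume of a simplex gives
$$\int_{\mathbb R^{r-1}}\big(\min_j(U_j+\beta_j)\big)_+\,dU_1\cdots dU_{r-1}=\int_0^\infty\frac{(\beta-rs)_+^{r-1}}{(r-1)!}\,ds=\frac{\beta_+^r}{r\cdot r!}.$$
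Apply this to the numbers $\beta_j^\pm$ and integrate against $\exp(-\sigma)\,d\sigma/r$. It follows that $\mathrm E[(\min_jY_j)_+]$ lies between the two numbers
$$\varepsilon^rr^{-r-2}\Big(\sum_{i,j}a_{ij}\pm2r^4\varepsilon a^2\Big)_+^r.$$
The mean value theorem completes the proof. $\square$

**Theorem 9.** *Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$, no algorithm computes $D(A\|B)$ for $k$-ambiguous automata within additive error $1$ in time $O(N^{\gamma k^2})$. This holds even if the alphabet is binary, $A$ is deterministic, and $B$ is a uniform mixture of at most $k$ deterministic automata, each with the same support as $A$.*

**Proof.** Let $r=k-1\ge2$. Take a Subset Sum instance with target $b$, padded with zeros to have $\nu=r^2h$ integers. Divide them into $r^2$ groups of size $h$, indexed by pairs $(i,j)$. A string $u\in\{0,1\}^\nu$ describes a subset. Let $X(u)$ be the sum of that subset minus $b$, and define
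$$\Psi_l=\sum_u\big(rX(u)+1-l\big)_+^r\qquad(0\le l\le r+1).$$
The number of solutions is
$$\sum_{l=0}^{r+1}(-1)^l\binom{r+1}l\Psi_l.$$
Indeed, a string with $X(u)<0$ contributes zero, and a string with $X(u)=0$ contributes one. A string with $X(u)>0$ contributes a difference of order $r+1$ of a polynomial of degree $r$, which is zero. So it suffices to compute each integer $\Psi_l$.

Fix $l$. Let $a_{ij}(u)$ be $r$ times the sum of the integers selected in group $(i,j)$, with $1-l-rb$ added when $(i,j)=(1,1)$. Then
$$\sum_{i,j}a_{ij}(u)=rX(u)+1-l.$$
Let $a\ge1$ be an integer of $O(\nu)$ bits bounding all the $|a_{ij}(u)|$. Let $\varepsilon\le1/(4r^2a)$ and $q\le\frac12$ be positive rationals, to be chosen below. Define $Y_j$ as in Lemma 8, and write $Y_j=\sum_iV_{ij}(u)T_i$. The coefficient $V_{ij}(u)$ depends only on the bits of group $(i,j)$ and has absolute value at most $17/16$. Set $V_{i0}=0$ and $Y_0=0$.

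*The automata.* All our automata have as support the set of strings
$$x=u_1\,0^{n_1}1\ u_2\,0^{n_2}1\ \cdots\ u_r\,0^{n_r}1\qquad(n_1,\dots,n_r\ge0),$$
where $u_i\in\{0,1\}^{rh}$ lists the bits of the groups $(i,1),\dots,(i,r)$. They read each bit of each $u_i$ with weight $\frac12$. They read each block $0^{n_i}1$ with a loop followed by an exit transition.

- In $A$, each loop has weight $1-q$ and each exit has weight $q$.
- In $B_j$, for $0\le j\le r$, the $i$th loop has a rational weight $w$ of $O(\log(1/q))$ bits such that $|\log w-(V_{ij}(u)-3)|\le q$. The exit has weight $1-w$. Note that $w<\frac12$.

All these automata are deterministic and probabilistic. While reading the $i$th part of $x$, the automaton $B_j$ needs to remember only its position and, if $j\ge1$, the bits of group $(i,j)$. So it has $O(\nu2^h)$ states. For $J\subseteq\{1,\dots,r\}$, let $B_J$ be the uniform mixture of the $B_j$ with $j\in J\cup\{0\}$.

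*The relative entropies.* Let $\lambda=-\log(1-q)\in[q,2q]$. We can draw $x$ from $A$ by choosing $u$ uniformly and, independently, setting $n_i=\lfloor T_i/\lambda\rfloor$. With $\sigma=\sum_iT_i$, we get
$$\lambda\log B_j(x)=Y_j-3\sigma+O(q(\nu+\sigma)),$$
and therefore
$$\lambda\log B_J(x)=\max_{j\in J\cup\{0\}}Y_j-3\sigma+O(q(\nu+\sigma)).$$
Inclusion–exclusion, applied to the numbers $(Y_j)_+$, gives
$$\sum_J(-1)^{|J|+1}\max_{j\in J\cup\{0\}}Y_j=\big(\min_{1\le j\le r}Y_j\big)_+.$$
The terms $H(A)$ and $3\sigma$ cancel in an alternating sum over $J$. Hence
$$\lambda\sum_J(-1)^{|J|}D(A\|B_J)=\mathrm E\big[(\min_{1\le j\le r}Y_j)_+\big]+O(q\nu).$$
This estimate remains valid if each $D(A\|B_J)$ is replaced with an approximation $\widehat D_J$ of additive error at most $1$. Applying Lemma 8 for each $u$, we obtain
$$2^\nu r^{r+2}\varepsilon^{-r}\lambda\sum_J(-1)^{|J|}\widehat D_J=\Psi_l+O\big(2^\nu(\varepsilon a^{r+1}+q\nu\varepsilon^{-r})\big).$$
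Choose first $\varepsilon$ and then $q$, both of $O(\nu)$ bits, so that the error term is below $\frac14$ in absolute value. Evaluating the left side within $\frac18$ and rounding gives $\Psi_l$.

*Running time.* The reduction makes a number of queries that depends only on $k$. Each query has size $2^h\nu^{O(1)}$ and is built within the same bound. Let $\gamma=\alpha/8$ and suppose that $\gamma k^2\ge1$. An algorithm running in time $O(N^{\gamma k^2})$ would solve Subset Sum in time
$$2^{\gamma k^2\nu/r^2}\le2^{4\gamma\nu}=2^{\alpha\nu/2},$$
up to a factor polynomial in $\nu$. This contradicts ETH. $\square$

### 5.2. *Remarks*

The hardness proof of Cortes et al. [2008] rests on deciding whether the relative entropy is infinite. In Theorem 9 the supports coincide and the relative entropy is always finite, so the difficulty lies in its numerical value.

Theorem 6 cannot be extended to a polynomial-time algorithm for all finitely ambiguous automata unless $\mathrm P=\mathrm{PSPACE}$. The reduction of Cortes et al. [2008] from universality only attaches weights to the given automaton. Universality is already PSPACE-hard for unions of deterministic automata, by complementing the intersection problem of Kozen [1977], and such unions are finitely ambiguous.

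## 6. Conclusion

The relative entropy of probabilistic automata can be computed in time polynomial in the input size and in the number of bits requested, for every fixed degree of ambiguity $k$. Under ETH, the best possible exponent of the input size is $\Theta(k^2)$.

We have not optimized the constants in the exponent and make no claim about practical performance. Two questions remain open. The first is whether the exponent of $m$ can be made independent of $k$. The second is whether exact comparison of the relative entropy with a rational threshold is decidable for fixed $k\ge2$.
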